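# Sorting in Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large factor models are analyzed as if each stock's weight depended only on its own characteristics, yet they are built by ranking stocks against one another. We determine what the ranking adds. For any number of stocks and any distribution of returns, the closed span of portfolios sorted on a rich family of features depends on one integer: the polynomial degree of the map from ranks to weights. Top-quantile sorts span *every* zero-cost strategy, so a ridge estimator on random sorts converges to the conditional SDF of those strategies. Linear rank weights span exactly the sums of pair trades. In a large cross-section with pervasive unpriced risk, we compute the limiting Hansen-Jagannathan bounds of unsorted, rank-weighted, and quantile-sorted factors. In general, only the last reaches the conditional bound. For sorts on one-hidden-layer features, we give a necessary and sufficient condition for reaching it, and a closed form for the loss under Gaussian characteristics.

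**Keywords:** Portfolio sorts, stochastic discount factor, conditioning information, random features

**JEL:** C14, C45, C58, G11, G12

## 1 Introduction

Didisheim, Ke, Kelly, and Malamud (2023), henceforth DKKM, argue that a stochastic discount factor (SDF) should be built from as many factors as possible. Their theory concerns SDFs of the form

$$M=1-\sum_{p=1}^P\lambda_p\sum_{i=1}^N f_p(X_i)R_i, \tag{1}$$

where $X_i$ and $R_i$ are the characteristics and excess return of stock $i$, and the $f_p$ are nonlinear features. However large $P$ becomes, the position in stock $i$ depends on $X_i$ alone.

Their empirical model has one more step. In their equation (61), each feature is replaced by its cross-sectional rank. The SDF taken to the data is thus

$$M=1-\sum_{p=1}^P\lambda_p\sum_{i=1}^N J\big(\operatorname{rank} f_p(X_i)\big)R_i, \tag{2}$$

with $J$ linear. A step function $J$ gives the familiar quantile sorts. With a handful of factors, the passage from (1) to (2) looks like a way to control outliers. But a rank depends on all the other stocks, and a model with a million factors can combine these dependencies. This paper asks what (2) spans as $P\to\infty$.

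### The Span of Sorts

If the features are rich enough to order stocks arbitrarily, the answer depends only on the degree $k$ of $J$ as a polynomial on $\{1,\dots,N\}$. The span consists of all sums of zero-cost trades among $k+1$ stocks (Theorem 1). Rank weights have degree one. The indicator of the top decile, or of any top quantile, has the maximal degree $N-1$.

Constant combinations of top-decile portfolios therefore approximate every zero-cost strategy based on the cross-section of characteristics. This includes peer effects, covariance-based hedges, and the output of attention networks. An SDF that prices these portfolios *unconditionally* prices every difference of stock returns *conditionally* (Corollary 2). The ridge estimator of DKKM, applied to random sorts, converges to such an SDF (Theorem 3).

### Findings for Large Cross-Sections

The choice of $J$ matters even if expected returns and loadings depend only on own characteristics. The number of stocks in each region of characteristic space fluctuates, so a portfolio that is factor neutral on average is not neutral in a given month. The resulting risk is of the same order as idiosyncratic risk, however many stocks there are. We compute how much of it each model removes.

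1. Unsorted factors remove none of it. Rank weights remove all but a component tied to products of loadings. Quantile sorts remove all of it (Theorem 4), and the number of sorts needed for a given accuracy does not grow with $N$ (Proposition 5).
2. Ranked sines and cosines, the features in DKKM, can fail to remove any of it (Proposition 6).
3. With linear loadings, sorts on functions of a single linear index suffice exactly when the distribution of characteristics satisfies a rank condition. Independent uniform characteristics satisfy it and Gaussian ones do not. Two indices always suffice (Theorems 7 and 8).

All results are theoretical. Section 3 allows arbitrary dependence across stocks. Sections 4 and 5 take characteristics to be independent across stocks, and so leave out the dependence created when the raw inputs are themselves ranked.

### Literature

The gap between conditional and unconditional efficiency goes back to Hansen and Richard (1987). The closest work in finance is Kozak and Nagel (2023). They show that factors formed heuristically from a given list of characteristics span the SDF only under restrictions on the covariance matrix, which more characteristics and explicit hedging help to satisfy. The view that characteristic portfolios carry hedgeable unpriced risk is developed by Daniel et al. (2020). Our spanning theorem restricts neither means nor covariances, and it keeps the factor weights constant.

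Kelly et al. (2024) study the infinite-width limit of (1), and Kelly et al. (2025) add attention in order to share information across assets. Feng et al. (2018) sort on the outputs of a deep network. Cattaneo et al. (2020) treat sorts as estimators of the own-characteristic regression function. Wang et al. (2026) show that median portfolios span Boolean rules built on given signals, and Scheuch and Voigt (2026) document that construction choices move alphas. We are not aware of an earlier characterization of the span of (2) or of its Sharpe ratio. Universality theorems for set networks (see Wagstaff et al., 2021) apply a nonlinear map after pooling, whereas (2) is linear in the sorts.

The closest mathematical antecedent is in choice theory. On a finite set of alternatives, every random choice rule is a signed mixture of rankings (Doğan and Yıldız, 2023; see also Saito, 2017, and Chang et al., 2022). This is the finite analog of Theorem 1 for the score that buys only the top stock. Expanding a positional score over sub-elections is familiar from voting theory (Saari, 1989), and our alternating sums are in the spirit of Block and Marschak (1960). We also use the projections of Hoeffding (1948), the sampling argument of Rahimi and Recht (2008), and the annihilation of ridge functions by differential operators (John, 1938; Lin and Pinkus, 1993). The Gaussian obstruction in Section 5 comes from the linear conditional means exploited by Li (1991).

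## 2 Sorted Pricing Kernels

We suppress the time index until it is needed.

**Assumption 1** *There are $N\ge2$ stocks, with characteristics $X=(X_1,\dots,X_N)\in(\mathbb R^d)^N$ and subsequent excess returns $R\in\mathbb R^N$. The $X_i$ are almost surely distinct, $E|R|^2<\infty$, and the pairs $(X_i,R_i)$ are exchangeable.*

A *rule* is a Borel map $w:(\mathbb R^d)^N\to\mathbb R^N$ that commutes with relabeling the stocks. Its payoff is $w(X)'R$. Exchangeability is harmless, since a random relabeling changes no payoff. A rule is *zero-cost* if $\sum_iw_i=0$. Define

$$\rho(A)=E\big[(1+|R|^2)\mathbf 1\{X\in A\}\big],\qquad \|w\|_\rho^2=\int|w|^2d\rho .$$

Convergence in this norm implies $L^2$ convergence of payoffs. Let $\mathcal W$ be the Hilbert space of zero-cost rules with finite norm.

A *score* is a nonzero function $J:\{1,\dots,N\}\to\mathbb R$ with $\sum_rJ(r)=0$. Its *degree* is that of its interpolating polynomial, an integer between $1$ and $N-1$. The *sort* on a feature $f:\mathbb R^d\to\mathbb R$ is the rule

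$$w^{J,f}_i=J\big(\text{rank of } f(X_i)\text{ among } f(X_1),\dots,f(X_N)\big),$$

where ties are handled by averaging over all orderings of the tied stocks. Two scores matter most:

- *Rank weights:* $J(r)=r-(N+1)/2$. This is the score of DKKM, rescaled and centered exactly.
- *Top-$m$ sorts:* $J(r)=\mathbf 1\{r>N-m\}-m/N$, with $1\le m<N$.

**Definition 1 (Rich features)** *A family $\mathcal F$ of Borel features is rich if, for any disjoint compact sets $C_1,\dots,C_n$, some $f\in\mathcal F$ satisfies $f(x)<f(y)$ whenever $x\in C_j$, $y\in C_l$, and $j<l$.*

Any dense subset of $C(\mathbb R^d)$, under locally uniform convergence, is rich. Examples are polynomials and finite sums of sinusoids.

Finally, let $g$ be a bounded zero-cost rule for $k+1$ stocks. Write $g^S$ for the portfolio that applies $g$ to the stocks in $S$ and holds nothing else. Let $\mathcal W_k$ be the closure of the set of rules $\sum_{|S|=k+1}g^S$. Thus $\mathcal W_1$ is generated by the pair trades $w_i=\sum_jg(X_i,X_j)$ with $g$ antisymmetric. Grouping smaller subsets inside larger ones shows that

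$$\mathcal W_1\subseteq\mathcal W_2\subseteq\dots\subseteq\mathcal W_{N-1}=\mathcal W .$$

## 3 The Span of Sorts, Conditional Pricing, and Ridge

### 3.1 The Degree of the Score

**Theorem 1 (The Span of Sorts)** *Under Assumption 1, for every score $J$ and every rich family $\mathcal F$,*

$$\overline{\operatorname{span}}\{w^{J,f}:f\in\mathcal F\}=\mathcal W_{\deg J}.$$

For intuition, take two features that both put a region $L$ at the bottom, followed by two small cells, but that order those cells differently. The sorts agree unless both cells are occupied, say by stocks $i$ and $j$. Their difference is then a trade of $i$ against $j$ of size $J(n_L+2)-J(n_L+1)$, where $n_L$ counts the stocks in $L$. With rank weights, this size is constant. With a quantile sort, the trade is switched on only when $n_L$ hits the breakpoint. Varying $L$ then lets the trade respond to the whole cross-section.

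Call $M\in L^2$ a *candidate SDF* if the law of $(M,X,R)$ is invariant under relabeling the stocks.

**Corollary 2 (Conditional Pricing)** *Let $\mathcal F$ be rich. The implication*

$$E\big[M\,(w^{J,f})'R\big]=0\ \text{ for all }f\in\mathcal F\quad\Longrightarrow\quad E[M(R_i-R_j)\mid X]=0\ \text{ for all }i,j \tag{3}$$

*holds for every candidate SDF in every economy satisfying Assumption 1 if and only if $\deg J=N-1$. Every top-$m$ score has degree $N-1$. For $2m\le N$, the top-$m$-minus-bottom-$m$ score has degree $N-1$ if and only if $N$ is even.*

By comparison, pricing all the unsorted factors in (1) says only that $E[MR_i\mid X_i]=0$.

The restriction to zero cost can be removed. Let $s:\mathbb R^d\to[1,2]$ be a size variable with $s(X_1),\dots,s(X_N)$ almost surely not all equal, and add the tilted top-$m$ sorts $s(X_i)w_i^{J,f}$. By Theorem 1, a rule $u$ orthogonal to both families has both $u_i$ and $s(X_i)u_i$ constant in $i$. Hence $u=0$, and the two families together span all rules.

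### 3.2 Feasible Sorted Portfolios

Let $(X_{t-1},R_t)$ be i.i.d. copies of $(X,R)$. Independently, draw i.i.d. features $f_1,\dots,f_P$ from a law $\pi$ with full support in $C(\mathbb R^d)$. For example, each feature may be a sum of a geometric number of sines and cosines with Gaussian frequencies and amplitudes. Form the factors $F_{p,t}=P^{-1/2}w^{J,f_p}(X_{t-1})'R_t$ and the DKKM estimator

$$\hat\lambda=\Big(zI+\frac1T\sum_{t=1}^TF_tF_t'\Big)^{-1}\frac1T\sum_{t=1}^TF_t .$$

Let $1-M^*$ be the $L^2$ projection of $1$ on the closure of the payoffs of $\mathcal W_{\deg J}$.

**Theorem 3 (Ridge on Random Sorts)** *Suppose Assumption 1 holds and $E|R|^4<\infty$. Let $P,T\to\infty$ at any relative rate, with $z\to0$ and $z\sqrt T\to\infty$. Then $1-\hat\lambda'F_{T+1}\to M^*$ in $L^2$. For top-$m$ sorts, the limit satisfies $E[M^*(R_i-R_j)\mid X]=0$ for all $i,j$.*

Here $N$ is fixed and the factor covariance matrix has bounded trace, so there is no conflict with the complexity wedge of DKKM. The theorem gives no rate, and intricate strategies may require very many sorts.

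## 4 Large Cross-Sections and the Hansen-Jagannathan Bound

We now measure what the larger span is worth in a conventional factor economy.

**Assumption 2 (Pervasive unpriced risk)** *The $X_i$ are i.i.d. with atomless law $\mu$, and*

$$R_i=N^{-1/2}\alpha(X_i)+\beta(X_i)'\tilde F+\sigma\varepsilon_i,\qquad\sigma>0 .$$

*Given $X$, the vector $(\tilde F,\varepsilon)\in\mathbb R^K\times\mathbb R^N$ has mean zero and covariance $\operatorname{diag}(\Omega,I)$, with $\Omega$ positive definite. The functions $\alpha,\beta$ have finite moments of all orders, with $E\beta=0$, $E\beta\beta'=I$, $E\alpha=0$, and $E\alpha\beta=0$.*

A factor on which all stocks load equally cancels from every sort, so we omit it. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Let $\Pi$ be the projection on the orthogonal complement of $1,\beta_1,\dots,\beta_K$.

For a linear class of rules, $SR_N$ denotes the supremum of the unconditional Sharpe ratio. This is the Hansen and Jagannathan (1991) bound of the class. Every rule has mean at most $\|\alpha\|(E|w|^2)^{1/2}$ and variance at least $\sigma^2E|w|^2$. Hence no class can exceed the *conditional bound*

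$$SR_*^2=\|\alpha\|^2/\sigma^2 .$$

**Theorem 4 (Three Bounds)** *Let Assumption 2 hold and $N\to\infty$.*

*(i) For the unsorted rules $w_i=f(X_i)$,*

$$SR_N^2\to\min_{c\in\mathbb R^K}E\left[\frac{(\alpha-c'\beta)^2}{\sigma^2+\beta'\Omega\beta}\right]. \tag{4}$$

*(ii) For the span of rank-weighted sorts on a rich family,*

$$SR_N^2\to\min_{S=S'\in\mathbb R^{K\times K}}\left\{\frac{\|\alpha-\Pi(\beta'S\beta)\|^2}{\sigma^2}+\operatorname{tr}(S\Omega^{-1}S)\right\}. \tag{5}$$

*This equals $SR_*^2$ if and only if $E[\alpha\beta\beta']=0$.*

*(iii) For the span of sorts on a rich family, with any scores of degree at least two, $SR_N^2\to SR_*^2$.*

In (4), a stock's systematic variance is charged as though it were idiosyncratic, even with infinitely many factors and observations. In (5), the loss is confined to the part of $\alpha$ that a ridge regression on products of loadings can explain. The economy in Appendix B of DKKM has systematic variance of order $1/N$ per stock. This corresponds to $\Omega\to0$, where the three limits agree, and it explains why the latent factor structure drops out of their analysis.

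Theorem 4 takes $P\to\infty$ before $N\to\infty$. For quantile sorts, the order can be reversed.

**Proposition 5 (Finitely Many Sorts)** *Let Assumption 2 hold, and fix $p\in(0,1)$ and $\epsilon>0$. There is a finite set of features, each taking at most three values and none depending on $N$, whose top-$\lfloor pN\rfloor$ sorts span a class with $\liminf_NSR_N^2\ge SR_*^2-\epsilon$.*

## 5 One-Hidden-Layer Features

### 5.1 Ranked Sinusoids

DKKM rank the individual features $\cos(\theta'x)$ and $\sin(\theta'x)$. Since ranking is nonlinear, this differs from ranking their sums.

**Proposition 6 (Ranked Fourier Features)** *Let Assumption 2 hold with $\mu$ symmetric about zero, $\beta$ odd, and $\alpha$ even. For every $N$, the span of the rank-weighted sorts on all features $\cos(\theta'x)$ and $\sin(\theta'x)$ satisfies*

$$SR_N^2\le E\left[\frac{\alpha^2}{\sigma^2+\beta'\Omega\beta}\right].$$

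*The right side is the unsorted limit (4).*

The hypotheses cover linear loadings together with an $\alpha$ driven by pairwise interactions of characteristics. In that case, ranking these features brings no asymptotic gain over (1).

### 5.2 Arbitrary Activations

From now on $\beta(x)=x$, so loadings are linear in characteristics as in Kelly et al. (2019). *Single-index* features are the functions $\phi(\theta'x)$, and *two-index* features are the functions $\phi(\theta_1'x,\theta_2'x)$. All directions and all continuous $\phi$ are allowed.

Suppose $\mu$ has a density bounded away from zero on a ball $B$, and $d\ge2$. At any fixed $N$, single-index sorts then fail to span even $\mathcal W_1$. Indeed, the operator $\partial_{x_{1,1}}\partial_{x_{2,2}}-\partial_{x_{1,2}}\partial_{x_{2,1}}$ annihilates every function of $(\theta'x_1,\dots,\theta'x_N)$ in the sense of distributions. It therefore annihilates the closed span on $B^N$. But it maps the pair-trade weight $w_1=\sum_j(x_{1,1}x_{j,2}-x_{1,2}x_{j,1})$ to $2$.

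Whether this failure is costly in a large cross-section depends on the spaces

$$V(\theta)=\operatorname{span}\{E[(\theta'X_1)^nX_1]:n\ge1\}\subseteq\mathbb R^d .$$

They contain the factor exposures that can be obtained by trading on the index $\theta'x$.

**Theorem 7 (When One Index Suffices)** *Let Assumption 2 hold with $\beta(x)=x$. Suppose $\mu$ has a finite exponential moment and a density bounded away from zero on some ball. Let the scores have degree at least two.*

*(i) If $V(\theta)=\mathbb R^d$ for some $\theta$, then single-index sorts have $SR_N^2\to SR_*^2$ for every $\alpha$.*

*(ii) Otherwise, there is a nonzero $\psi=\Pi\psi$ such that single-index sorts have $\limsup_N SR_N^2<SR_*^2$ whenever $\langle\alpha,\psi\rangle\ne0$.*

*(iii) In both cases, two-index sorts have $SR_N^2\to SR_*^2$ for every $\alpha$.*

The space $V(\theta)$ is also spanned by the gradients of the cumulant generating function at $t\theta$, for small $t$. For independent uniform characteristics, all even cumulants are nonzero, so $V(\theta)$ contains $(\theta_1^{2j-1},\dots,\theta_d^{2j-1})$ for every $j\ge1$. A Vandermonde determinant then gives case (i). For Gaussian characteristics, $V(\theta)=\mathbb R\theta$, so case (ii) applies when $d\ge2$.

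In the Gaussian case we can compute the loss. Consider the linear map sending each monomial $\prod_kx_k^{\nu_k}$ to the product of Hermite polynomials $\prod_kHe_{\nu_k}(x_k)$. For $n-\ell$ even and nonnegative, let $\mathcal H_{n\ell}$ be the image of

$$\{|x|^{n-\ell}Y(x):Y\text{ a homogeneous harmonic polynomial of degree }\ell\}.$$

These spaces form the standard orthogonal decomposition of Gaussian $L^2$ by degree $n$ and angular frequency $\ell$. Let $\alpha_{n\ell}$ be the component of $\alpha$ in $\mathcal H_{n\ell}$.

**Theorem 8 (Gaussian Characteristics)** *Let Assumption 2 hold with $\mu=N(0,I_d)$, $\beta(x)=x$, and $\Omega=\omega I$. Single-index sorts satisfy*

$$SR_N^2\to\sum_{n\ge2}\sum_\ell\frac{\|\alpha_{n\ell}\|^2}{\sigma^2+\omega\kappa_{n\ell}},\qquad \kappa_{n\ell}=\frac{\ell(\ell+d-2)}{n+2}, \tag{6}$$

*if the scores have degree at least two. For rank weights, the same formula holds with $\kappa_{2\ell}$ increased by $2$.*

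A sort on $\theta'x$ can hedge only in the direction $\theta$. Combinations of such sorts therefore hedge only gradient fields, and (6) prices the rotational remainder.

As an illustration, let $\alpha\propto x_1x_2\in\mathcal H_{22}$ and $d\omega=\sigma^2$, so that systematic and idiosyncratic variances are equal on average. Table 1 evaluates (4), (5), and (6).

| Factors | Limit of $SR_N^2/SR_*^2$ | $d=2$ | $d=110$ |
|---|---|---|---|
| Unsorted (also an upper bound for ranked sinusoids) | $E[(1+\chi^2_{d+4}/d)^{-1}]$ | 0.30 | 0.49 |
| Rank weights, single index | $2d/(3d+4)$ | 0.40 | 0.66 |
| Quantile sorts, single index | $2/3$ | 0.67 | 0.67 |
| Rank weights, rich features | $d/(d+2)$ | 0.50 | 0.98 |
| Quantile sorts, two indices or rich features | $1$ | 1 | 1 |

**Table 1:** Share of the conditional bound attained with infinitely many factors.

## A Proofs for a Fixed Cross-Section

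Write $n_A$ for the number of stocks with characteristics in $A$, and $\delta_i$ for a unit position in stock $i$. Fix a refining sequence of finite Borel partitions of $\mathbb R^d$ that separates points. Since the $X_i$ are distinct, the $\rho$-measure of the event that two stocks share a cell tends to zero along this sequence.

### A.1 Proof of Theorem 1

Let $k=\deg J$, and let $\mathcal S$ be the closed span of the sorts.

*Step 1: $\mathcal S\subseteq\mathcal W_k$.* Expand $J(r)=\sum_{j=0}^kc_j\binom{r-1}{j}$. A stock of rank $r$ is the highest in exactly $\binom{r-1}j$ subsets of size $j+1$. Let $\tau^S$ split one dollar equally among the maximizers of $f$ in $S$. Averaging over tie-breaks gives

$$w^{J,f}=\sum_{j=0}^kc_j\sum_{|S|=j+1}\tau^S .$$

Subtract from each $\tau^S$ the equal-weighted one-dollar portfolio on $S$. This changes the right side by a multiple of $(1,\dots,1)$. The multiple is zero, since the sum is zero-cost both before and after. Hence $w^{J,f}\in\mathcal W_k$.

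*Step 2: $\mathcal S$ contains the sort on every Borel feature $f$ with finitely many values.* Fix $\epsilon>0$. Split the level sets of $f$ into fine cells, and choose a compact subset of each cell by inner regularity. This can be done so that, outside a set of $\rho$-measure $\epsilon$, all stocks lie in distinct compact subsets.

For each ordering of the cells that is consistent with $f$, pick a feature in $\mathcal F$ that orders the compact subsets in that way. The average of the resulting sorts equals $w^{J,f}$ outside the exceptional set. All sorts are uniformly bounded, so letting $\epsilon\to0$ proves the claim.

*Step 3: Swapping adjacent cells.* Put $q(n)=J(n+2)-J(n+1)$. On $\{0,\dots,N-2\}$, this agrees with a polynomial of exact degree $k-1$, also denoted $q$. We claim that, for disjoint Borel sets $A,B,L$,

$$q(n_L)\sum_{i\ne j}\mathbf 1_A(X_i)\mathbf 1_B(X_j)(\delta_i-\delta_j)\in\mathcal S. \tag{7}$$

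Split $A$ and $B$ into cells. For cells $A'\subseteq A$ and $B'\subseteq B$, take the sort for the ordering $L<B'<A'<\text{rest}$ minus the sort for $L<A'<B'<\text{rest}$. This difference is in $\mathcal S$ by Step 2. It vanishes unless both cells are occupied. If $A'$ contains only stock $i$ and $B'$ only stock $j$, it equals $q(n_L)(\delta_i-\delta_j)$.

Sum over all pairs $(A',B')$. At any $X$, at most $N^2$ terms are nonzero, so the sums are bounded uniformly in the partition. They converge $\rho$-almost everywhere to the rule in (7) as the partition is refined. Dominated convergence proves (7).

*Step 4: Extracting the leading coefficient.* Let $A,B,L_1,\dots,L_{k-1}$ be disjoint, and let $\gamma\ne0$ be the leading coefficient of $q$. Taking $k-1$ finite differences gives

$$\sum_{I\subseteq\{1,\dots,k-1\}}(-1)^{k-1-|I|}\,q\Big(\sum_{l\in I}n_{L_l}\Big)=(k-1)!\,\gamma\prod_{l=1}^{k-1}n_{L_l}.$$

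Applying (7) with $L=\bigcup_{l\in I}L_l$ for each $I$, we see that (7) also holds with $\prod_ln_{L_l}$ in place of $q(n_L)$.

Now let $u\in\mathcal W_k$ be orthogonal to $\mathcal S$. By symmetry of $\rho$ and disjointness of the sets,

$$\int\mathbf 1_A(x_1)\mathbf 1_B(x_2)\prod_{l=1}^{k-1}\mathbf 1_{L_l}(x_{l+2})\,(u_1-u_2)\,d\rho=0 .$$

Let $\nu$ be the marginal of the finite signed measure $(u_1-u_2)\rho$ on the first $k+1$ stocks. We have shown that $\nu$ vanishes on every product of pairwise disjoint Borel sets, and hence on every Borel subset of such a product. Countably many such products cover the tuples with distinct entries, and these tuples carry $\nu$. So $\nu=0$.

For any bounded zero-cost $g$, symmetry now gives

$$\Big\langle u,\sum_{|S|=k+1}g^S\Big\rangle_\rho=\binom N{k+1}\sum_{i=2}^{k+1}\int g_i(x_1,\dots,x_{k+1})(u_i-u_1)\,d\rho=0 .$$

Thus $u\perp\mathcal W_k$, so $u=0$ and $\mathcal S=\mathcal W_k$. □

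### A.2 Proof of Corollary 2

Let $\deg J=N-1$. The functional $w\mapsto E[Mw'R]$ is continuous. By Theorem 1, the premise of (3) makes it vanish on $\mathcal W$. Put $y_i=E[MR_i\mid X]$, with cross-sectional average $\bar y$. The rule $w_i=(y_i-\bar y)/(1+|y|)$ is bounded and zero-cost. It gives $E[\sum_i(y_i-\bar y)^2/(1+|y|)]=0$, which is the conclusion of (3).

Let $\deg J\le N-2$. Take i.i.d. atomless $X_i$ and bounded, centered, orthonormal functions $h,b$. Put $y_i=h(X_i)\prod_{j\ne i}b(X_j)$ and $R_i=y_i+\varepsilon_i$, with independent standard normal noise. Each weight of a generator of $\mathcal W_{N-2}$ is a sum of functions that omit at least one stock. It is therefore orthogonal to every $y_i$, and $M=1$ prices all sorts. Yet $E[R_1-R_2\mid X]=y_1-y_2\neq0$.

Finally, the $(N-1)$st difference of the top-$m$ indicator is

$$\sum_{j=0}^{m-1}(-1)^j\binom{N-1}j=(-1)^{m-1}\binom{N-2}{m-1}\ne0 .$$

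Reversing the ranks multiplies this by $(-1)^{N-1}$. For top minus bottom it is therefore multiplied by $1+(-1)^N$. □

### A.3 Proof of Theorem 3

For bounded measurable $c$, let $w^c=\int c(f)w^{J,f}\pi(df)$. These rules are dense in $\mathcal W_{\deg J}$. Indeed, a rule orthogonal to all of them is orthogonal to $w^{J,f}$ for $\pi$-almost every $f$. A set of full $\pi$-measure is dense, hence rich, and Theorem 1 applies.

Given the features, let $Q(\lambda)=E(1-\lambda'F)^2$, and let $\hat Q$ be its sample version. By orthogonality,

$$Q(\lambda)=E[(M^*)^2]+E(1-\lambda'F-M^*)^2 .$$

The estimator minimizes $\hat Q(\lambda)+z|\lambda|^2$, so $|\hat\lambda|^2\le1/z$. Also $|F|^2\le|R|^2\sum_rJ(r)^2$. Hence the sample mean and second-moment matrix of $F$ have expected errors $O(T^{-1/2})$ in Euclidean and Frobenius norm, uniformly in $P$. For $z\le1$, it follows that

$$E\sup_{|\lambda|^2\le1/z}|Q(\lambda)-\hat Q(\lambda)|\le\frac{C}{z\sqrt T}.$$

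Comparing $\hat\lambda$ with $\lambda^c_p=P^{-1/2}c(f_p)$, which does not depend on the returns, gives

$$EQ(\hat\lambda)\le EQ(\lambda^c)+z\sup|c|^2+\frac C{z\sqrt T}.$$

The payoff $(\lambda^c)'F$ belongs to the rule $P^{-1}\sum_pc(f_p)w^{J,f_p}$, whose mean squared distance from $w^c$ is $O(1/P)$. Thus $\limsup EQ(\hat\lambda)\le E(1-(w^c)'R)^2$. The infimum over $c$ is $E[(M^*)^2]$, which proves convergence. The last claim follows from Corollary 2. □

## B Upper and Lower Bounds on the Sharpe Ratio

Assumption 2 is in force from here on. Unless stated otherwise, functions of one stock have finite moments of all orders. A *field* is such a function with values in $\mathbb R^K$. Write $\bar h=N^{-1}\sum_jh(X_j)$ and $Gh=N^{1/2}\bar h$.

For a rule $w$, define its own-characteristic component and its factor exposure by

$$a_w(x)=N^{1/2}E[w_1\mid X_1=x],\qquad e_w=\sum_iw_i\beta(X_i).$$

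Then $E[w'R]=\langle a_w,\alpha\rangle$, $Ee_w=N^{1/2}E[a_w\beta]$, and $E|w|^2\ge\|a_w\|^2$. Moreover,

$$\operatorname{Var}(w'R)=\sigma^2E|w|^2+E[e_w'\Omega e_w]+\operatorname{Var}\Big(N^{-1/2}\sum_iw_i\alpha(X_i)\Big). \tag{8}$$

Call a centered field $v$ *unhedgeable* for a class if every rule in the class satisfies

$$E[w_1\,\beta(X_1)'v(X_2)]=0 .$$

This property passes to closed spans. It removes the off-diagonal terms in $E[e_w'Gv]$, leaving

$$E[e_w'Gv]=\langle a_w,\beta'v\rangle. \tag{9}$$

**Lemma 1** *Let $v$ be unhedgeable and $c\in\mathbb R^K$. Let $c_0=0$, or let $c_0$ be any constant if the class is zero-cost. Then*

$$SR_N^2\le\sigma^{-2}\|\alpha-\beta'v-c'\beta-c_0\|^2+E[v'\Omega^{-1}v]+N^{-1}c'\Omega^{-1}c .$$

*In particular, zero-cost classes satisfy*

$$\limsup_NSR_N^2\le D(v):=\sigma^{-2}\|\alpha-\Pi(\beta'v)\|^2+E[v'\Omega^{-1}v].$$

**Proof.** Zero-cost rules have $Ea_w=0$. By (9), in either case,

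$$E[w'R]=\langle a_w,\alpha-\beta'v-c'\beta-c_0\rangle+E\big[e_w'(Gv+N^{-1/2}c)\big].$$

Apply Cauchy-Schwarz, using $\operatorname{Var}(w'R)\ge\sigma^2\|a_w\|^2+E[e_w'\Omega e_w]$. For the last claim, choose $c,c_0$ so that $\beta'v+c'\beta+c_0=\Pi(\beta'v)$. □

Call a pair $(a,r)$, with $r$ a centered field, *attainable* if the classes contain rules $w=w^N$ such that, in $L^2$,

$$\big|w-N^{-1/2}(a(X_i))_i\big|\to0,\qquad N^{-1/2}\sum_iw_i\alpha(X_i)\to\langle a,\alpha\rangle,\qquad e_w-Gr\to0. \tag{10}$$

Attainable pairs form a linear space. We may use closed spans, since taking the closure does not change $SR_N$.

**Lemma 2** *If $(a,r)$ is attainable, then*

$$\liminf_NSR_N^2\ge2\langle a,\alpha\rangle-\sigma^2\|a\|^2-E[r'\Omega r].$$

*If also $v$ is unhedgeable, then $E[r'v]=\langle a,\beta'v\rangle$.*

**Proof.** We have $SR_N^2\ge2E[w'R]-\operatorname{Var}(w'R)$. Pass to the limit using (8) and (10). The first condition in (10) implies $\|a_w-a\|\to0$, so the second claim is the limit of (9). □

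**Lemma 3** *Let $a=\Pi a$, and let $h,b$ be centered. The following rules lie in the stated spaces and attain the stated pairs.*

| | Rule $w_i$ | Space | Pair |
|---|---|---|---|
| (a) | $N^{-1/2}(a(X_i)-\bar a)$ | $\mathcal W_1$ | $(a,\ a\beta)$ |
| (b) | $N^{-1}(h(X_i)-\bar h)\,Gb$ | $\mathcal W_2$ | $(0,\ E[h\beta]\,b)$ |
| (c) | $N^{-1}(h(X_i)\,Gb-b(X_i)\,Gh)$ | $\mathcal W_1$ | $(0,\ E[h\beta]\,b-E[b\beta]\,h)$ |

**Proof.** Rules (a) and (c) are multiples of the pair trades with kernels $a(x)-a(y)$ and $h(x)b(y)-b(x)h(y)$. Rule (b) is a multiple of

$$\sum_{i,j,l}\big(h(X_i)-h(X_j)\big)b(X_l)(\delta_i-\delta_j),$$

a sum of zero-cost trades involving at most three stocks. Truncating the kernels and using the moment assumptions gives membership in the closed spaces.

The three exposures are

$$G(a\beta)-\bar\beta\,Ga,\qquad(\overline{h\beta}-\bar h\bar\beta)\,Gb,\qquad\overline{h\beta}\,Gb-\overline{b\beta}\,Gh .$$

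Sample means converge in every $L^p$, $p<\infty$, and $G$ of a centered function is bounded in every such $L^p$. Hölder's inequality gives the third condition in (10). Replacing $\beta$ by $N^{-1/2}\alpha$ in these expressions gives the second. The squared norm in the first condition has expectation $O(1/N)$ in each case. □

## C Proofs for Large Cross-Sections

### C.1 Proof of Theorem 4

*(i)* Let $c$ be the minimizer in (4), let $U$ be the minimum, and put $a=(\alpha-c'\beta)/(\sigma^2+\beta'\Omega\beta)$. The first-order condition is $E[a\beta]=0$. So $v=a\Omega\beta$ is centered, and it is unhedgeable because $w_1$ depends on $X_1$ alone. Since $\alpha-\beta'v-c'\beta=\sigma^2a$, Lemma 1 gives $SR_N^2\le U+O(1/N)$. Conversely, the rule $w_i=N^{-1/2}a(X_i)$ has mean $U$ and variance $U+O(1/N)$.

*(ii)* By Theorem 1, the closed span is $\mathcal W_1$. For symmetric $S$, the field $v=S\beta$ is unhedgeable. Indeed, for a pair trade,

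$$E[w_1\beta(X_1)'S\beta(X_2)]=E[g(X_1,X_2)\beta(X_1)'S\beta(X_2)]=0,$$

because $E\beta=0$ and $g$ is antisymmetric. The objective in (5) is $D(S\beta)$, so Lemma 1 gives the upper bound.

Now let $S$ be the minimizer, $v=S\beta$, and $a=\sigma^{-2}(\alpha-\Pi(\beta'S\beta))$. The first-order condition over symmetric matrices says that

$$C=E[a\beta\beta']-\Omega^{-1}S$$

is antisymmetric. Put $\eta=a\beta-\Omega^{-1}v$ and $\zeta=\eta-C\beta/2$. These fields are centered, and $E[\zeta\beta']=C/2$. Apply Lemma 3(c) with $h=\zeta_k$ and $b=\beta_k$, and sum over $k$. This attains

$$\big(0,\ E[\beta\zeta']\beta-\zeta\big)=\big(0,\ -C\beta/2-\zeta\big)=(0,-\eta).$$

Adding rule (a) attains $(a,\Omega^{-1}v)$. By the second part of Lemma 2,

$$\langle a,\alpha\rangle=\sigma^2\|a\|^2+\langle a,\beta'v\rangle=\sigma^2\|a\|^2+E[v'\Omega^{-1}v]=D(v).$$

The lower bound in Lemma 2 therefore equals $D(v)$.

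The objective in (5) is strictly convex and equals $SR_*^2$ at $S=0$. Its gradient there vanishes exactly when $E[\alpha\beta\beta']=0$.

*(iii)* The closed span contains $\mathcal W_2$. Take $a=\alpha/\sigma^2$. Add to rule (a) the rules (b) with $h=\beta_k$ and $b=-a\beta_k$, for all $k$. This attains $(a,0)$, and Lemma 2 gives $SR_*^2$. □

### C.2 Proof of Proposition 5

Let $m=\lfloor pN\rfloor$. Take a Borel set $C$ with $0<\mu(C)<\min(p,1-p)$, and a set $A$ disjoint from $C$ with $\mu(A)\le\mu(C)/3$. As $\mu$ is atomless, there is a set $U$ disjoint from both with $\mu(U)=p-2\mu(C)/3$. Outside an event of exponentially small probability,

$$n_{U\cup A}<m<n_{U\cup C}\quad\text{and}\quad n_C\ge N\mu(C)/2 .$$

The sort on $2\cdot\mathbf 1_U+\mathbf 1_C$ then has weights $\mathbf 1_U+\mathbf 1_C(m-n_U)/n_C-m/N$. The same holds with $U\cup A$ in place of $U$. The difference of these two sorts is $\mathbf 1_A-\mathbf 1_C\,n_A/n_C$.

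Let $h$ be a centered simple function vanishing on $C$. Split its level sets outside $C$ into finitely many such sets $A$. A linear combination of finitely many sorts, on features independent of $N$, then equals

$$N^{-1/2}h(X_i)-\mathbf 1_C(X_i)\,Gh/n_C$$

outside an exponentially unlikely event. The combination has bounded weights, so that event is negligible in (10) by Hölder's inequality. As in Lemma 3, the first two conditions of (10) hold with $a=h$. The exposure is $G(h\beta-hb_C)+o(1)$ in $L^2$, where $b_C=E[\beta(X_1)\mid X_1\in C]$.

Let $\mathcal L$ be the linear span of all such pairs $(h,hb_C)$. We have shown that, if $(a,\eta)\in\mathcal L$ and $E[a\beta]=0$, then $(a,a\beta-\eta)$ is attainable with a fixed finite set of features.

We claim that $\mathcal L$ is dense in the centered elements of $L^4(\mu;\mathbb R^{1+K})$. For $y$ in the support of the law of $\beta$, choose sets $C\subseteq\{|\beta-y|<t\}$ with $0<\mu(C)<t$, and let $t\to0$. Any centered $h\in L^4$ is a limit of centered simple functions vanishing on these sets. So $(h,hy)$ lies in the closure of $\mathcal L$. The support affinely spans $\mathbb R^K$ because $\operatorname{Var}\beta=I$, and the claim follows.

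A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So we can choose $(a,\eta)\in\mathcal L$ with $E[a\beta]=0$, arbitrarily close in $L^4$ to $\sigma^{-2}(\alpha,\alpha\beta)$. Then $a\beta-\eta$ is arbitrarily small in $L^2$, and Lemma 2 completes the proof. □

## D Proofs for One-Hidden-Layer Features

### D.1 Proof of Proposition 6

The function $a=\alpha/(\sigma^2+\beta'\Omega\beta)$ is even, so $v=a\Omega\beta$ is odd and centered. In particular, $c=0$ solves (4).

A sort on a cosine is unchanged when $X_2$ is replaced by $-X_2$, while $\beta(X_1)'v(X_2)$ changes sign. A rank-weighted sort on a sine changes sign when all of $X$ is replaced by $-X$, while $\beta(X_1)'v(X_2)$ does not. Both substitutions preserve the law of $X$, so $v$ is unhedgeable. Lemma 1 with $c=0$ and $c_0=0$ gives $SR_N^2\le E[a^2(\sigma^2+\beta'\Omega\beta)]$. □

### D.2 Proof of Theorem 7

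We begin with three observations.

- Since $\mu$ has a density, Theorem 1 applies to the characteristic $\theta'X_i$ for any $\theta\ne0$, and likewise to a pair of indices. The rules of Lemma 3 are therefore available, subject to the degree of the score, whenever their ingredients are functions of the same index or pair of indices.
- The powers $(\theta'x)^n$, with $\theta$ in any nonempty open set, span the homogeneous polynomials of degree $n$. Rule (a) is linear in $a$, so it is available for every polynomial $a=\Pi a$.
- The exponential moment makes polynomials dense in $L^2(\mu)$, and in $L^2$ of each index.

*(i)* The condition $V(\theta)=\mathbb R^d$ says that some determinant, polynomial in $\theta$, is nonzero. It therefore holds on an open set. For $\theta$ in this set, $E[h\beta]$ ranges over $\mathbb R^d$ as $h$ ranges over centered polynomials in $\theta'x$. By Lemma 3(b) and linearity, $(0,\eta)$ is attainable for every centered polynomial field $\eta$. Hence $(a,0)$ is attainable for every polynomial $a=\Pi a$. Let $a\to\alpha/\sigma^2$ in Lemma 2.

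*(iii)* Repeat this argument with $h$ equal to the $k$th coordinate and $b$ a centered polynomial in $\theta'x$.

*(ii)* The polynomial vectors $E[(\theta'X_1)^nX_1]$, $n\ge0$, have rank less than $d$ over the rational functions in $\theta$. Clearing denominators gives a nonzero polynomial vector $Q(\theta)$ orthogonal to all of them. Each of them is homogeneous, so we may take $Q$ homogeneous. The case $n=1$ reads $Q(\theta)'\theta=0$, so $Q$ has positive degree. By density of polynomials,

$$E[Q(\theta)'X_1\mid\theta'X_1]=0\quad\text{for every }\theta. \tag{11}$$

Let $p_\mu$ be the density, bounded away from zero on the open ball $B$. For a smooth function $\chi$ with compact support in $B$, set $v=Q(\partial)\chi/p_\mu$ on $B$ and $v=0$ elsewhere. This field is bounded and centered. For smooth $\phi$, integration by parts shows that

$$E[\phi(\theta'X_2)v(X_2)]=\int\phi(\theta'x)\,Q(\partial)\chi(x)\,dx\in\mathbb R\,Q(\theta).$$

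By approximation, the same holds for bounded Borel $\phi$.

Now let $w$ be a sort on a function of $\theta'x$. Integrating $w_1v(X_2)$ over $X_2$ gives $Q(\theta)$ times a bounded function of $(\theta'X_j)_{j\ne2}$. By (11), $E[w_1X_1'v(X_2)]=0$. Thus $v$ is unhedgeable.

Choose $x_0\in B$ and $\theta_0$ with $x_0'Q(\theta_0)\neq0$, and let $\chi=e^{\theta_0'x}$ near $x_0$. Then $x'v$ is nonzero near $x_0$ and vanishes on an open subset of $B$. It is therefore not almost surely affine, and $\psi=\Pi(x'v)\neq0$. The function $t\mapsto D(tv)$ equals $SR_*^2$ at zero, with derivative $-2\sigma^{-2}\langle\alpha,\psi\rangle$. Lemma 1 gives the claim. □

### D.3 Proof of Theorem 8

Let $\partial_k^*=x_k-\partial_k$ be the Gaussian adjoint of $\partial_k$. Put $\Delta=\sum_k\partial_k^2$ and $\Delta^*=\sum_k(\partial_k^*)^2$. Under the map from monomials to Hermite polynomials, differentiation corresponds to $\partial_k$, and multiplication by $x_k$ corresponds to $\partial_k^*$. On Hermite degree $n$ we thus have $\sum_k\partial_k^*\partial_k=n$ and $\sum_k\partial_k\partial_k^*=n+d$.

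For homogeneous harmonic $Y$ of degree $\ell$, $\Delta(|x|^sY)=s(s+2\ell+d-2)|x|^{s-2}Y$. Taking $s=n+2-\ell$ gives

$$\Delta\Delta^*a=(n+2-\ell)(n+d+\ell)\,a,\qquad a\in\mathcal H_{n\ell}. \tag{12}$$

*Scores of degree at least two.* For $a\in\mathcal H_{n\ell}$ with $n\ge2$, define

$$\mathcal Ta=ax-\nabla\Big(a+\frac{\Delta^*a}{n+2}\Big),\qquad\text{so that}\qquad(\mathcal Ta)_k=\partial_k^*a-\frac{\partial_k\Delta^*a}{n+2}.$$

This field is centered, and $\sum_k\partial_k^*(\mathcal Ta)_k=\Delta^*a-\Delta^*a=0$. We need three properties.

First, by (12),

$$x'\mathcal Ta=\sum_k\partial_k(\mathcal Ta)_k=\Big(n+d-\frac{(n+2-\ell)(n+d+\ell)}{n+2}\Big)a=\kappa_{n\ell}\,a .$$

Second, $v=\mathcal Ta$ is unhedgeable. Since $\sum_k\partial_k^*v_k=0$, it is orthogonal to the gradient of every polynomial. Taking polynomials in $\theta'x$, with $|\theta|=1$, gives $E[\theta'v(X_2)\mid\theta'X_2]=0$. Also $E[X_1\mid\theta'X_1]=\theta\theta'X_1$. A sort on a function of $\theta'x$ therefore has

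$$E[w_1X_1'v(X_2)]=E\big[w_1(\theta'X_1)\,\theta'v(X_2)\big]=0 .$$

Third, $(a,\mathcal Ta)$ is attainable. The functions $He_{j+1}(\theta'x)$ with $|\theta|=1$ span Hermite degree $j+1$. Hence $ax-\mathcal Ta$ is a linear combination of the fields $\theta He_j(\theta'x)$ with $j\in\{n-1,n+1\}$. Lemma 3(b), with $h=\theta'x$ and $b=He_j(\theta'x)$, attains $(0,\theta He_j(\theta'x))$. Subtract this combination from rule (a).

*Rank weights.* Keep $\mathcal T$ for $n\ge3$, and add $\nabla a$ to it for $n=2$. The added field is $Sx$ with $S$ symmetric, so it is unhedgeable by Section C.1. It satisfies $\Pi(x'\nabla a)=2a$. Now $ax-\mathcal Ta$ involves only $j\ge2$. For these $j$ we have $E[He_j(\theta'X_1)X_1]=0$, so Lemma 3(c) replaces Lemma 3(b). The three properties thus hold with the modified $\kappa_{n\ell}$, the first in the form $\Pi(x'\mathcal Ta)=\kappa_{n\ell}a$.

*Matching the bounds.* In either case, extend $\mathcal T$ linearly and, for an integer $L\ge2$, set

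$$a=\sum_{2\le n\le L}\sum_\ell\frac{\alpha_{n\ell}}{\sigma^2+\omega\kappa_{n\ell}},\qquad U_L=\sum_{2\le n\le L}\sum_\ell\frac{\|\alpha_{n\ell}\|^2}{\sigma^2+\omega\kappa_{n\ell}} .$$

The second part of Lemma 2 gives $E|\mathcal Ta|^2=\sum_{n,\ell}\kappa_{n\ell}\|a_{n\ell}\|^2$. Apply its first part to $(a,\mathcal Ta)$, and apply Lemma 1 to $v=\omega\mathcal Ta$. This yields

$$U_L\le\liminf_NSR_N^2\le\limsup_NSR_N^2\le U_L+\sigma^{-2}\sum_{n>L}\sum_\ell\|\alpha_{n\ell}\|^2 .$$

Letting $L\to\infty$ proves (6). □
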